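\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A Short Energy Proof of Spatiotemporal Response Decay for Locally Coupled, Uniformly Stabilizable and Detectable LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local controllers can approximate a centralized one when the optimal response to a disturbance is concentrated near its source. For linear quadratic regulation (LQR) with bounded local couplings, uniformly positive input cost, and uniform stabilizability and detectability, Zhou and Matias proved that this response decays exponentially in time and graph distance, with constants independent of network size. We give a short, elementary proof of their theorem under the same assumptions. Keep only the part of the optimal state, input, and costate that lies outside a box in space and time. Its cost equals a single term on the boundary of the box. The energy outside the box is therefore at most a fixed multiple of the energy on the boundary, which forces geometric decay. The proof needs no finite horizon problem, terminal cost, exponential weight, or theorem on the decay of matrix inverses. It gives explicit constants, and it bounds the energy lost by truncating the response without any condition on graph growth.
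\end{abstract}

\section{Introduction}
In a large network of coupled subsystems, the LQR input at one node generally depends on the state of every other node. A distributed controller has to ignore most of these dependencies. How much performance it loses depends on how quickly the optimal response to a disturbance fades with time and with distance from the source.

Zhou and Matias \cite{zhou2026} settled this decay question in the language of System Level Synthesis (SLS) \cite{anderson2019}. For locally coupled networks with uniform bounds, stabilizability, and detectability, their main structural result \cite[Theorem~1]{zhou2026} bounds each block of the optimal response by an exponential in the elapsed time and in the distance beyond a coupling cone. Their guarantees on communication range, memory, and performance are built on it.

Their proof \cite[Appendices~A.1--A.3]{zhou2026} has several stages. It passes to a finite horizon with the Riccati terminal cost and builds a graph from the Karush--Kuhn--Tucker (KKT) matrix. It bounds the singular values of that matrix through a right inverse, a nullspace curvature estimate, and a saddle point estimate. It then invokes an inverse decay theorem that rests on polynomial approximation. Since the terminal cost is dense, a further lemma has to show that it creates no shortcuts in the graph. Finally, KKT distances are converted into physical ones.

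This raises a natural question: \emph{can the decay be read directly from the optimal trajectory?} It can, provided that the costate is included in the trajectory. We cut the trajectory along the boundary of a box in space and time and apply one energy inequality to the part outside.

\emph{Contributions.}
First, we prove the decay theorem of \cite{zhou2026} under its original assumptions and with the same cone (Theorem~\ref{thm:cone}). The argument consists of one lemma and one recursion. The only external result it uses is the textbook solution of a single LQR problem, which says nothing about locality or uniformity.

Second, under the same assumptions, the recursion bounds the total energy outside a box, rather than one block at a time (Theorem~\ref{thm:box}). As a consequence, the bound on truncated response energy in \cite[Theorem~2]{zhou2026} holds without its graph growth hypothesis (Corollary~\ref{cor:tail}).

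\emph{Related work.}
The finite horizon method used in \cite{zhou2026} is due to Shin et al.\ \cite{shin2023}, who proved spatial decay of the optimal gain. It builds on decay results for inverses of band matrices \cite{demko1984} and for graph structured optimization \cite{shin2022}. A second method first bounds the solution operator of the optimality system and then perturbs the system by an exponential weight. Gr\"une, Schaller, and Schiela use it for decay in time \cite{gruene2020}, and G\"ottlich et al.\ use it for decay in space in problems governed by partial differential equations \cite{goettlich2025,goettlich2026}.

The ingredients of our Lemma~\ref{lem:energy} come from this literature. Pairing the state and costate equations to recover the cost is standard in turnpike theory \cite{porretta2013,gruene2020}, and the sign convention that exposes this identity is familiar for saddle point systems \cite{benzi2005}. Stabilizing and detecting gains are used to bound multipliers and states in \cite{gruene2020,shin2023,zhou2026}. Our lemma takes the place of the conditioning estimates in those papers, and we prove it in full.

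Bounding a tail energy by its own decrement is the idea behind Toupin's proof of Saint-Venant's principle \cite{toupin1965} and Widman's hole filling technique \cite{widman1971}. Its closest use in control is by Gr\"une and Sperl \cite{gruene2026}. They bound a spatial tail of the optimal state by an adjacent shell, for nonlinear but decoupled dynamics with positive definite state cost. Their comparison uses the decoupling, because a trajectory stays feasible when its distant part is set to zero. With coupled dynamics, a cut trajectory is no longer feasible. The observation here is that feasibility is unnecessary once the costate is cut as well, since the cost and the violation of the optimality equations are then both boundary terms. This covers coupled dynamics and semidefinite state cost, and it treats time and space together.

\emph{Notation.}
We write $[a]_+=\max\{a,0\}$. Vectors carry the Euclidean norm, operators carry the induced norm, and $\norm{\cdot}_F$ is the Frobenius norm. Sequences are indexed by $t\ge0$, and their norm and inner product are those of $\ell_2$. A constant matrix acts on a sequence at each time. The delay $S$ and its adjoint are
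\[
  (Sw)(0)=0,\qquad (Sw)(t+1)=w(t),\qquad (S^*w)(t)=w(t+1).
\]
Both have norm one and commute with constant matrices.

\section{Networked LQR and its optimality equations}\label{sec:setup}
\subsection{Optimal system responses}

Consider an undirected graph with $N$ nodes and shortest path distance $d(i,j)$. Node $i$ has state $x_i(t)\in\R^{n_i}$ and input $u_i(t)\in\R^{m_i}$. In stacked form, the LQR problem with initial state $\xi$ is
\begin{equation}\label{eq:lqr}
  \min\ \frac12\sum_{t\ge0}\big(x(t)\trans Qx(t)+u(t)\trans Ru(t)\big)
  \quad\text{s.t.}\quad x(t+1)=Ax(t)+Bu(t),\quad x(0)=\xi .
\end{equation}
We use the classical solution of this problem \cite[Chapter~6]{kwakernaak1972}. Suppose that $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable. Then there are matrices $P\succeq0$ and $K$ such that $A-BK$ has spectral radius less than one, the unique optimal input is $u=-Kx$, and
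\begin{equation}\label{eq:riccati}
  P=Q+A\trans P(A-BK),\qquad RK=B\trans P(A-BK).
\end{equation}
These identities are the algebraic Riccati equation and the formula $K=(R+B\trans PB)^{-1}B\trans PA$.

The centralized SLS problem of \cite{zhou2026} is posed over stable, strictly proper response pairs $\Phi=[\Phi_x;\Phi_u]$ with $\Phi_x[1]=I$ and $\Phi_x[t+1]=A\Phi_x[t]+B\Phi_u[t]$ for $t\ge1$. It minimizes
\[
  J_N(\Phi)=\frac1{2N}\sum_{t\ge1}\norm{W\Phi[t]}_F^2,
  \qquad W:=\diag(Q^{1/2},R^{1/2}).
\]
Each column is a separate instance of \eqref{eq:lqr}. The optimal response $\Phi^\star$ and the optimal trajectory from $\xi$ are therefore related by
\begin{equation}\label{eq:response}
  \Phi_x^\star[t+1]\,\xi=x(t),\qquad \Phi_u^\star[t+1]\,\xi=u(t),\qquad t\ge0 .
\end{equation}

\subsection{Costate and cost identity}

Along the optimal trajectory, define the costate $\lambda:=Px$. By \eqref{eq:riccati},
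\[
  \lambda(t)=Qx(t)+A\trans\lambda(t+1),\qquad Ru(t)+B\trans\lambda(t+1)=0 .
\]
The optimal triple $y^\star=(x,u,\lambda)$ lies in $\ell_2$ because $A-BK$ is stable. Writing $\xi\delta_0$ for the sequence $(\xi,0,0,\ldots)$, we collect these equations and the dynamics as
\begin{equation}\label{eq:H}
  Hy^\star=\begin{bmatrix}0\\0\\\xi\delta_0\end{bmatrix},
  \qquad
  H:=\begin{bmatrix}
    Q&0&S^*A\trans-I\\
    0&R&S^*B\trans\\
    I-SA&-SB&0
  \end{bmatrix}.
\end{equation}
The operator $H$ is $\diag(Q,R,0)$ plus a skew-adjoint operator. Hence every triple $y=(x,u,\lambda)\in\ell_2$, feasible or not, satisfies
\begin{equation}\label{eq:cost}
  \ip{y}{Hy}=\norm{Q^{1/2}x}^2+\norm{R^{1/2}u}^2 .
\end{equation}

\section{Decay of the optimal responses in space and time}\label{sec:decay}

The hypotheses are Assumptions~1 and~2 of \cite{zhou2026}. All constants in them are common to the family of networks under study.

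\begin{assumption}[Local and bounded data]\label{ass:local}
There are $L>1$, $\gamma\in(0,1)$, and integers $r_0,d_{\rm blk}\ge1$ such that:
\begin{enumerate}[label=(\alph*)]
  \item $n_i,m_i\le d_{\rm blk}$ at every node.
  \item Each of $A,B,Q,R$ has norm at most $L$, and its $(i,j)$ block is zero if $d(i,j)>r_0$.
  \item $Q\succeq0$ and $R\succeq\gamma I$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Uniform stabilizing and detecting gains]\label{ass:gains}
There are $\alpha\in(0,1)$ and, for each network, matrices $K_s,L_s$ of norm at most $L$ such that
\[
  \norm{(A-BK_s)^t}\le L\alpha^t,\qquad
  \norm{(A-L_sQ^{1/2})^t}\le L\alpha^t,\qquad t\ge0 .
\]
\end{assumption}

The matrices $K_s$, $L_s$, and $Q^{1/2}$ may be dense. Let $v\ge1$ be any number such that the $(i,j)$ blocks of $A,B,Q,R$ vanish for $d(i,j)>v$, for example $v=r_0$. This is the cone speed $v_{\rm cone}$ of \cite{zhou2026}. Set
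\begin{equation}\label{eq:constants}
  M:=\frac{8L^3}{(1-\alpha)\sqrt\gamma},
  \qquad
  \rho:=\Big(1+\frac1{(4LM)^2}\Big)^{-1/4}\in(0,1).
\end{equation}
Both constants depend only on $L$, $\gamma$, and $\alpha$.

The following statement is \cite[Theorem~1]{zhou2026}, with the explicit values $C_{\rm lc}=2M^2/\rho$, $\rho_{\rm lc}=\rho$, and $c_{\rm lc}=1/v$.

\begin{theorem}[Light cone decay]\label{thm:cone}
Under Assumptions~\ref{ass:local} and~\ref{ass:gains}, for all nodes $i,j$ and all $t\ge0$,
\begin{equation}\label{eq:cone}
  \norm{\Phi_x^\star[t+1]_{ij}}+\norm{\Phi_u^\star[t+1]_{ij}}
  \le \frac{2M^2}{\rho}\,\rho^{\,t+[d(i,j)-vt]_+/v}.
\end{equation}
\end{theorem}

The exponent in \eqref{eq:cone} equals $\max\{t,d(i,j)/v\}$, whose sublevel sets are boxes in space and time. For a fixed source node $j$, we therefore define the \emph{level} of the point $(t,i)$ by
\begin{equation}\label{eq:level}
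  \ell(t,i):=\max\big\{t,\lceil d(i,j)/v\rceil\big\}.
\end{equation}
The level is infinite if $i$ is not connected to $j$. For a triple $y$, let $y_k$, $y_{<k}$, and $y_{\ge k}$ agree with $y$ on the indicated levels and vanish elsewhere. We obtain Theorem~\ref{thm:cone} from a bound on everything outside a box.

\begin{theorem}[Energy outside a box]\label{thm:box}
Under Assumptions~\ref{ass:local} and~\ref{ass:gains}, let $\xi$ be supported at node $j$. Then the optimal triple satisfies
\begin{equation}\label{eq:box}
  \norm{y^\star_{\ge k}}\le M^2\rho^{\,k-1}\norm{\xi},
  \qquad k=0,1,2,\ldots
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:decay}. Locality and regularity play separate roles. Locality makes the cost and the residual of $y^\star_{\ge k}$ depend only on levels $k-1$ and $k$. The two gains then bound the norm of $y^\star_{\ge k}$ by that cost and residual. They enter only after the cut has been made, so their sparsity is irrelevant.

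\section{From tail energy to truncation error}\label{sec:tail}

A control architecture in \cite{zhou2026} is a triple of nonnegative integers $\theta=(\kappa,\bar\kappa,T)$ with $\kappa\le\bar\kappa$. The truncated response $\widehat\Phi_\theta^\star$ keeps the blocks $\Phi^\star[t+1]_{ij}$ with $t\le T$ and $d(i,j)\le\min\{\bar\kappa,\kappa+vt\}$, and sets the others to zero. The discarded energy per node is
\[
  E_{\rm tail}(\theta)^2:=\frac1N\sum_{t\ge1}\norm{W(\Phi^\star-\widehat\Phi_\theta^\star)[t]}_F^2 .
\]
In \cite[Theorem~2]{zhou2026}, this quantity is bounded by summing estimates for individual blocks, under a subexponential growth condition on the graph. Theorem~\ref{thm:box} already contains the sum.

\begin{corollary}[Truncation error without a growth condition]\label{cor:tail}
Under Assumptions~\ref{ass:local} and~\ref{ass:gains}, every architecture $\theta$ satisfies
\[
  E_{\rm tail}(\theta)\le\frac{M^2\sqrt{Ld_{\rm blk}}}{\rho}\,\big(\rho^{\kappa/v}+\rho^{T}\big).
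\]
\end{corollary}

Appendix~\ref{app:tail} contains the proof. The bound applies, for instance, to families of regular trees. It concerns energy only: we do not remove the growth condition from the row sum bounds or the controller guarantees of \cite{zhou2026}.

\section{Conclusion}

For locally coupled LQR under Assumptions~\ref{ass:local} and~\ref{ass:gains}, response decay follows from one energy inequality applied to the tails of the optimal trajectory. The later proofs in \cite{zhou2026} take two facts from its KKT analysis: the light cone bound with $c_{\rm lc}=1/v$, and a uniform bound on $J_N(\Phi^\star)$. Theorem~\ref{thm:cone} gives the first, and the case $k=0$ of Theorem~\ref{thm:box} gives the second. The argument here can thus replace that analysis entirely.

Two limitations remain. The constants in \eqref{eq:constants} were chosen for brevity and are not claimed to be sharp. The cut also relies on a finite coupling range, so couplings that merely decay with distance are not covered.

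\appendix

\section{Energy Inequality and Proofs}
\subsection{Bounding a triple by its cost and residual}

\begin{lemma}[Energy inequality]\label{lem:energy}
Under Assumptions~\ref{ass:local} and~\ref{ass:gains}, let $y=(x,u,\lambda)\in\ell_2$ and $\sigma\ge0$ satisfy $\ip{y}{Hy}\le\sigma^2$ and $\norm{Hy}\le\sigma$. Then $\norm{y}\le M\sigma$.
\end{lemma}

\begin{proof}
By \eqref{eq:cost}, both $\norm{Q^{1/2}x}$ and $\norm{R^{1/2}u}$ are at most $\sigma$. Hence $\norm{u}\le\sigma/\sqrt\gamma$ and $\norm{Qx},\norm{Ru}\le L\sigma$. Write $Hy=(f,g,h)$, so that $f,g,h$ have norm at most $\sigma$. The rows of $H$ give
\begin{align*}
  \big(I-S(A-L_sQ^{1/2})\big)\,x&=h+SBu+SL_sQ^{1/2}x,\\
  \big(I-S^*(A-BK_s)\trans\big)\,\lambda&=Qx-f+K_s\trans(g-Ru).
\end{align*}
The right hand sides have norm at most $3L\sigma/\sqrt\gamma$ and $4L^2\sigma$, respectively. By Assumption~\ref{ass:gains}, each operator on the left is inverted by its geometric series, which has norm at most $\sum_{t\ge0}L\alpha^t=L/(1-\alpha)$. Therefore
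\[
  \norm{y}\le\norm{x}+\norm{\lambda}+\norm{u}
  \le\frac{L}{1-\alpha}\Big(\frac{3L}{\sqrt\gamma}+4L^2\Big)\sigma+\frac{\sigma}{\sqrt\gamma}
  \le M\sigma. \qedhere
\]
\end{proof}

\subsection{Energy proof of response decay}\label{app:decay}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Write $y=y^\star$ and $E_k=\norm{y_{\ge k}}^2$. The symmetric and skew parts of $H$ have norm at most $L$ and $1+2L$, so $\norm{H}\le4L$. Moreover, $H$ couples $(t,i)$ to $(t',i')$ only if $|t-t'|\le1$ and $d(i,i')\le v$. By \eqref{eq:level}, it therefore couples only equal or adjacent levels.

\emph{Total energy.}
By \eqref{eq:H}, $\norm{Hy}=\norm{\xi}=\norm{x(0)}\le\norm{y}$. Lemma~\ref{lem:energy} thus applies with $\sigma^2=\norm{\xi}\norm{y}$ and gives $\norm{y}\le M^2\norm{\xi}$.

\emph{Tail energy.}
Let $k\ge1$. Then
\begin{equation}\label{eq:cut}
  Hy_{\ge k}=(Hy_k)_{k-1}-(Hy_{k-1})_k .
\end{equation}
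Indeed, below level $k$, the only contribution to $Hy_{\ge k}$ goes from level $k$ to level $k-1$. On the remaining levels, $Hy$ vanishes because $\xi\delta_0$ is supported on level zero. There $Hy_{\ge k}=-Hy_{<k}$, and the only contribution goes from level $k-1$ to level $k$.

Put
\[
  \sigma^2:=(4L)^2\big(\norm{y_{k-1}}^2+\norm{y_k}^2\big)=(4L)^2(E_{k-1}-E_{k+1}).
\]
The two terms in \eqref{eq:cut} are orthogonal, and only the second meets the support of $y_{\ge k}$. Hence
\[
  \norm{Hy_{\ge k}}\le\sigma,
  \qquad
  \ip{y_{\ge k}}{Hy_{\ge k}}=-\ip{y_k}{Hy_{k-1}}\le4L\norm{y_k}\norm{y_{k-1}}\le\sigma^2 .
\]
Lemma~\ref{lem:energy}, applied to $y_{\ge k}$, now gives
\[
  E_{k+1}\le E_k\le(4LM)^2(E_{k-1}-E_{k+1}).
\]
By \eqref{eq:constants}, this implies $E_{k+1}\le\rho^4E_{k-1}$. Since $E_k$ is nonincreasing, every $k\ge0$ satisfies
\[
  \norm{y_{\ge k}}\le\rho^{2\lfloor k/2\rfloor}\norm{y}\le M^2\rho^{\,k-1}\norm{\xi}. \qedhere
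\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Let $\xi$ be a unit vector supported at $j$. The vectors $x_i(t)$ and $u_i(t)$ are components of $y^\star_{\ge k}$ for every integer $k$ with $0\le k\le\ell(t,i)$. By \eqref{eq:response} and \eqref{eq:box}, each of the two blocks in \eqref{eq:cone} has norm at most $M^2\rho^{\ell(t,i)-1}$, which is read as zero if the level is infinite. Finally,
\[
  \ell(t,i)\ge\max\{t,d(i,j)/v\}=t+[d(i,j)-vt]_+/v. \qedhere
\]
\end{proof}

\subsection{Proof of the truncation bound}\label{app:tail}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
A discarded block $\Phi^\star[t+1]_{ij}$ has $t>T$ or $d(i,j)>\kappa$. Its level relative to $j$ is thus at least $k:=\min\{T,\lceil\kappa/v\rceil\}$. By Theorem~\ref{thm:box}, each scalar column of $\Phi^\star-\widehat\Phi_\theta^\star$ has $\ell_2$ norm at most $M^2\rho^{k-1}$. There are at most $d_{\rm blk}N$ columns, and $\norm{W}^2\le L$. Hence $E_{\rm tail}(\theta)\le\sqrt{Ld_{\rm blk}}\,M^2\rho^{k-1}$. The claim follows because $\rho^k\le\rho^{\kappa/v}+\rho^T$.
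\end{proof}

\end{document}
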